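# Dimension Thresholds for Testing Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in which dimensions $d$ decision trees over the unit cube can be tested from polynomially fewer uniform random examples than are needed to learn them. Kearns and Ron showed that about $\sqrt s$ examples distinguish trees of size $s$ from functions at distance almost $1/2$ from all trees of size $s^{1+\delta}$. Their exponent is the same for every constant $d$. We show that at small distances the exponent depends on the dimension, and we determine it for every $d$. As the distance and $\delta$ tend to zero, it tends to $1/2$ for $d\le2$, to $5/6$ for $d=3$, and to $1$ for $d\ge4$. We also show that if the two size bounds must be equal, then $s^{1-o(1)}$ examples are necessary already in the plane, at an absolute constant distance. The best previous lower bound for these problems was $\Omega(\sqrt s)$. The exponent $5/6$ comes from a robust characterization of three-dimensional trees by correlations among six points.

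## 1 Introduction

Learning a decision tree with $s$ leaves over a cube of fixed dimension takes roughly $s$ random examples. Kearns and Ron [KR00] discovered that evidence of the existence of such a tree comes much more cheaply. A sample of size about $\sqrt s$ contains pairs of nearby points, and a small tree tends to give the two points of a pair the same label. For every constant $d$ and $\delta>0$, this yields a test that uses $O(s^{1/2+\delta})$ examples, accepts trees of size $s$, and rejects functions that are $(1/2-c)$-far from all trees of size $O(s^{1+\delta})$. Here $c$ is a small constant, and Kearns and Ron single out this distance as a weakness of the test.

In their theorem the dimension affects only the constants. We ask whether it has a deeper role. *If a test must work at every distance, in which dimensions is it still polynomially cheaper than learning, and by how much?*

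The answer is given in the following table of optimal exponents of $s$. The first row refers to the limit of small distance and small $\delta$.

| Size in the rejection boundary | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $s^{1+\delta}$ | $1/2$ | $1/2$ | $5/6$ | $1$ |
| $s$ | $1/2$ | $1$ | $1$ | $1$ |

The column $d=1$ was known [KR00, BBBY12], and we establish the others. In particular, for $d\ge3$ no test with the size and sample bounds of Kearns and Ron can work at all distances.

The exponents in the first row have a common explanation. If space is divided into $s$ cells, some cell first receives $q$ examples when the sample size reaches $s^{1-1/q}$. The issue is therefore how many nearby points must be seen together in order to notice that a function is not a small tree. In the plane, two points suffice: pairs reveal whether the function is a combination of coarse boxes, and a Boolean function of this kind is close to a tree.

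In three dimensions there is one further obstruction. A region may contain three bundles of thin rods, one along each axis, so that any first cut severs a bundle. It takes two points to detect a bundle, and six to detect all three. We prove that there is no other obstruction. In four dimensions we construct obstructions with arbitrarily many parts, every one of which is essential.

One limitation should be stated. For $d\ge4$, the exponent $1$ in the first row is approached as the distance tends to zero, and we do not know whether a fixed distance suffices. The exponent $5/6$ and the lower bounds in the second row hold at absolute constant distances.

### Prior Work

The comparison of testing with learning goes back to Goldreich, Goldwasser and Ron [GGR98]. Besides the test described above, Kearns and Ron [KR00] proved a lower bound of $\Omega(\sqrt s)$ examples and handled every distance when $d=1$. Balcan et al. [BBBY12] removed the slack in size for $d=1$. Blais, Ferreira Pinto and Harms [BFH21] proved a lower bound of $\Omega(s/\log s)$ for decision trees when the distribution is arbitrary and unknown. They note that the sample complexity under the uniform distribution, without slack, was not known. Our Theorem 14 determines it up to a factor $s^{o(1)}$ in each fixed dimension $d\ge2$. Query-based tests for trees over the Boolean cube appear in [BLT22, BH22].

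Several of our tools have earlier sources. The connection between dyadic trees and Haar bases was developed by Donoho [Don97]. Lemma 3 is a two-variable form of the Friedgut–Kalai–Naor theorem [FKN02], of the kind proved in [JOW15, RS15]; we include a short proof. Interlocking rods are the standard hard instances for binary space partitions in three dimensions [PY92, HS03], and pinwheels of segments play the same role in the plane [DMS04]. Those works bound the size of exact partitions and do not consider sampling. Hiding a quantity by matching moments follows Raskhodnikova et al. [RRSS09], and Lemma 15 is a variant of their construction.

### Outline

Section 2 defines the testing exponent. Section 3 treats the plane and introduces the tools for our upper bounds, and Section 4 gives the test for three dimensions. Section 5 proves the lower bounds in the first row of the table, and Section 6 those in the second. A variance calculation is left to the appendix.

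## 2 Definitions

Target functions are measurable maps $f:[0,1)^d\to\{+1,-1\}$, and examples are uniformly distributed. Each internal node of a decision tree asks whether $x_a\ge\theta$, for some direction $a$ and threshold $\theta$. We identify a node with the box of points that reach it, and call the $d$ intervals defining a box its *sides*. The class of trees with at most $s$ leaves is $\mathrm{DT}^d_s$.

**Definition 1** *Let $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$. A function $f$ is $\epsilon$-close to a class $H$ if $\mathrm{dist}(f,g)\le\epsilon$ for some $g\in H$, and is $\epsilon$-far from $H$ otherwise.*

**Definition 2** ([KR00]) *The class $\mathrm{DT}^d_s$ is testable with rejection boundary $(\mathrm{DT}^d_{s'},\epsilon)$ in $m$ examples if some algorithm, given $m$ labeled examples, accepts each $f\in\mathrm{DT}^d_s$ and rejects each $f$ that is $\epsilon$-far from $\mathrm{DT}^d_{s'}$, in both cases with probability at least $2/3$. We write $m_d(s,s',\epsilon)$ for the least such $m$.*

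**Definition 3** *The testing exponent in dimension $d$ is*
$$\omega_d=\sup_{0<\epsilon<1/2,\ \delta>0}\ \limsup_{s\to\infty}\frac{\log m_d(s,s^{1+\delta},\epsilon)}{\log s}.$$

The quantity $m_d$ is nondecreasing in $d$. Indeed, an irrelevant coordinate brings a function no closer to the trees of a given size, since we can fix that coordinate to its best value. The lower bound for testing against random labels [KR00, Theorem 17] gives $\omega_d\ge1/2$. Since $\mathrm{DT}^d_s$ has VC dimension $O(s\log s)$, testing by learning [KR00, Proposition 14] gives $m_d(s,s,\epsilon)=\tilde O(s)$ for fixed $d$ and $\epsilon$. Hence $\omega_d\le1$.

## 3 Trees in the Plane

We begin with the case in which pairs of points suffice. The lemmas of this section hold in every dimension and will be used again.

**Theorem 1** *For any $s\ge2$ and $\epsilon\in(0,1/2)$, the class $\mathrm{DT}^2_s$ is testable with rejection boundary $(\mathrm{DT}^2_{s'},\epsilon)$, where $s'=s\cdot\mathrm{poly}(\log s,1/\epsilon)$, in $\sqrt s\cdot\mathrm{poly}(\log s,1/\epsilon)$ examples.*

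We first pass to trees whose cuts lie on a grid. Fix an integer $k\ge2$. A *$k$-adic interval* of level $i$ has the form $[jk^{-i},(j+1)k^{-i})$. A *$k$-adic box* of *shape* $\ell=(\ell_1,\dots,\ell_d)$ is a product of such intervals of levels $\ell_1,\dots,\ell_d$, and its *level* is $|\ell|=\sum_a\ell_a$.

A *$k$-adic tree* splits each internal node into $k$ equal parts along some direction. Equivalently, it reads base-$k$ digits adaptively, taking the digits of each coordinate in order. Let $\mathcal T_{k,n}\subseteq\mathrm{DT}^d_{k^n}$ be the class of $k$-adic trees of depth at most $n$.

**Lemma 2** *Let $f\in\mathrm{DT}^d_s$ and $n\ge1$.*

1. *If all thresholds of $f$ are multiples of $k^{-n}$, then $f$ is computed by a $k$-adic tree whose leaf at $x$ is $I_1\times\dots\times I_d$. Here $I_a$ is the largest $k$-adic interval that contains $x_a$ and lies within the $a$th side of the leaf of $f$ at $x$.*
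2. *For arbitrary thresholds, $f$ is $s(2kn)^dk^{-n}$-close to $\mathcal T_{k,n}$.*

**Proof:** For the first part, run $f$ on $x$. When it asks about $x_a$, read further digits of $x_a$ only while the answer is undetermined. In the end we have read the shortest prefix of $x_a$ that determines all the answers about $x_a$ on the path. This prefix specifies $I_a$.

For the second part, round the thresholds to multiples of $k^{-n}$, which changes $f$ on volume at most $sk^{-n}$. Every side of a leaf now has at most $2kn$ maximal $k$-adic subintervals, so the first part gives a $k$-adic tree with at most $s(2kn)^d$ leaves. Truncating it at depth $n$ affects only leaves of volume at most $k^{-n-1}$. The two errors add up to at most $s(2kn)^dk^{-n}$. ∎

We next describe the quantities that our tests estimate. Let $D_0$ be the space of constant functions on $[0,1)$. For $i\ge1$, let $D_i$ consist of the functions that are constant on the $k$-adic intervals of level $i$ and have mean zero on those of level $i-1$. The spaces $D_{\lambda_1}\otimes\dots\otimes D_{\lambda_d}$ form an orthogonal decomposition of $L^2([0,1)^d)$. We call $\lambda$ a *frequency*, and say that it is *mixed* if it has at least two nonzero entries.

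For a $k$-adic box $Q$, rescale $f|_Q$ to the unit cube, and let $W_Q(\lambda)$ be the squared norm of its component at frequency $\lambda$. These *weights* sum to $1$. Fix a depth $n$, and suppose that $Q$ has level $n-r$, so that $r$ splits remain. With $e_a$ denoting a unit vector, define
$$T(Q)=\sum_{|\lambda|>r}W_Q(\lambda),\qquad w_a(Q)=\sum_{|\lambda|=r,\ \lambda_a=0}W_Q(\lambda),\qquad v_a(Q)=W_Q(re_a).$$
Let $U(Q)$ and $u_a(Q)$ be the contributions of mixed frequencies to $T(Q)$ and $w_a(Q)$, respectively. For $r\ge1$,
$$w_a(Q)=u_a(Q)+\sum_{b\ne a}v_b(Q).\tag{1}$$

Informally, $T(Q)$ is the weight that the remaining splits cannot capture, and $w_a(Q)$ is the additional weight lost by splitting in direction $a$. To make this precise, let $Q'$ be a uniformly chosen child of $Q$ in direction $a$. Restriction to the children identifies $D_0\oplus D_1$ with their copies of $D_0$, and identifies $D_i$ with their copies of $D_{i-1}$ for $i\ge2$. In expectation, then, the weight at $\lambda$ moves to $\lambda-e_a$ if $\lambda_a\ge1$, and stays in place otherwise. A frequency that is not mixed never becomes mixed. Therefore
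$$\mathrm E[T(Q')]=T(Q)+w_a(Q),\qquad \mathrm E[U(Q')]\le U(Q)+u_a(Q).\tag{2}$$

Any rule for choosing directions defines a complete $k$-adic tree of depth $n$. Let $Q_t$ be its node of depth $t$ containing a uniform point, and put $T_t=\mathrm E[T(Q_t)]$ and $U_t=\mathrm E[U(Q_t)]$. Note that $T_0$ does not depend on the rule. At a leaf where the minority label has probability $p$, we have $T(Q)=4p(1-p)\ge2p$. Labeling the leaves by majority shows that
$$f\text{ is }(T_n/2)\text{-close to }\mathcal T_{k,n}.\tag{3}$$

Conversely, the indicator of a box of shape $\ell$ has components only at frequencies $\lambda\le\ell$. So a function $g\in\mathcal T_{k,n}$ has none with $|\lambda|>n$, and for every such $g$,
$$T_0\le\|f-g\|^2=4\,\mathrm{dist}(f,g).\tag{4}$$

The next two lemmas use the fact that $f$ is Boolean to find a cheap direction.

**Lemma 3** *Let $g(x,y)$ be a $\pm1$-valued function on a product of two probability spaces. Write $g=c+A(x)+F(y)+I(x,y)$, where $A$ and $F$ have mean zero and $I$ has mean zero in each variable. Then $\|A\|^2\|F\|^2\le16\|I\|^2$.*

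**Proof:** Draw $x_1,x_2,x_3,y_1,y_2,y_3$ independently, and put $g_{ij}=g(x_i,y_j)$. The events $g_{13}\ne g_{23}$ and $g_{31}\ne g_{32}$ are independent, and have probabilities at least $\|A\|^2/2$ and $\|F\|^2/2$. When both occur, the numbers $g_{i3}+g_{3j}-g_{33}$, for $i,j\in\{1,2\}$, take three distinct values. One of the four differences $g_{ij}-g_{i3}-g_{3j}+g_{33}$ is then nonzero. Each difference is an even integer with second moment $4\|I\|^2$, so it is nonzero with probability at most $\|I\|^2$. Thus $\|A\|^2\|F\|^2/4\le4\|I\|^2$. ∎

**Lemma 4** *If $Q$ has level less than $n$, then $v_a(Q)\,w_a(Q)\le32\,U(Q)$ for every direction $a$.*

**Proof:** Cut $Q$ into $k^{r-1}$ equal slabs along direction $a$. On each slab $J$, write $f=c_J+A_J+F_J+I_J$ as in Lemma 3, where the first variable is $x_a$ and the second consists of the other coordinates. Let $\lambda'$ denote $\lambda$ with entry $a$ removed. Let $G_J$ be the projection of $F_J$ onto the frequencies with $|\lambda'|=r$, and put $\bar G=\mathrm E_J[G_J]$. Then $\|\bar G\|^2=w_a(Q)$, and:

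- $\mathrm E_J\|A_J\|^2$ is the total weight with $\lambda_a\ge r$ and $\lambda'=0$, which is at least $v_a(Q)$;
- $\mathrm E_J\|I_J\|^2$ is the total weight with $\lambda_a\ge r$ and $\lambda'\ne0$;
- $\mathrm E_J\|G_J-\bar G\|^2$ is the total weight with $1\le\lambda_a<r$ and $|\lambda'|=r$.

The last two sets of frequencies are disjoint, and both are counted in $U(Q)$. For every $J$ we have $w_a(Q)\le2\|F_J\|^2+2\|G_J-\bar G\|^2$. Multiplying by $\|A_J\|^2\le1$ and applying Lemma 3 gives
$$w_a(Q)\|A_J\|^2\le32\|I_J\|^2+2\|G_J-\bar G\|^2.$$
It remains to average over $J$. ∎

Finally, a product of $j$ weights can be estimated from collisions of $2j$ examples. The proof is in Appendix A.

**Lemma 5** *Let $d$ and $j$ be constants and let $\eta\in(0,1)$. Suppose that $|\ell|+|\lambda^i|\le n$ for $i=1,\dots,j$. Then the average of $W_Q(\lambda^1)\cdots W_Q(\lambda^j)$ over the boxes $Q$ of shape $\ell$ has an unbiased estimator with standard deviation at most $\eta$ that uses $O\big((k^n)^{1-1/(2j)}/\eta^2\big)$ examples.*

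**Proof of Theorem 1:** Let $k=2$ and $\zeta=(\epsilon/(4n))^2$, where $n$ is the least positive integer with $4s(4n)^22^{-n}\le\zeta/3$. Put $s'=2^n=s\cdot\mathrm{poly}(\log s,1/\epsilon)$. The quantity $1-T_0$ is a sum of at most $(n+1)^2$ weights. By Lemma 5 with $j=1$ and Chebyshev's inequality, $2^{n/2}\mathrm{poly}(n)/\zeta^2$ examples estimate it to within $\zeta/3$ with probability $2/3$. The test accepts if the resulting estimate of $T_0$ is at most $2\zeta/3$.

CASE 1: $f\in\mathrm{DT}^2_s$. Lemma 2 and Equation (4) give $T_0\le\zeta/3$, so an accurate estimate leads to acceptance.

CASE 2: $f$ is $\epsilon$-far from $\mathrm{DT}^2_{s'}$. It suffices to show that $T_0>\zeta$, so suppose otherwise. In the plane $u_1=u_2=0$, and hence $U_t\le U_0\le\zeta$ for all $t$ by Equation (2). Also $w_2=v_1$, so Lemma 4 gives $\min(w_1,w_2)\le\sqrt{32U}$ at every internal node. Always split in the direction with the smaller $w_a$. By Equation (2) and Jensen's inequality,
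$$T_n\le\zeta+n\sqrt{32\zeta}<2\epsilon.$$
By Equation (3), $f$ is $\epsilon$-close to $\mathrm{DT}^2_{s'}$, a contradiction. ∎

## 4 Trees in Three Dimensions

In three dimensions $u_a(Q)$ need not vanish. It measures rods that run through $Q$ in direction $a$ and are too thin for the tree to afford cutting them. Our test checks that few boxes contain such rods in all three directions.

**Theorem 6** *For any fixed $\epsilon\in(0,1/2)$, the class $\mathrm{DT}^3_s$ is testable with rejection boundary $(\mathrm{DT}^3_{s'},\epsilon)$, where $s'=s^{1+o(1)}$, in $s^{5/6+o(1)}$ examples.*

Summing over all $k$-adic boxes of level less than $n$, define
$$P=\sum_Q\mathrm{vol}(Q)\,u_1(Q)\,u_2(Q)\,u_3(Q).$$
The test does not know which boxes are nodes of the target tree, so we need the product to vanish on all the other boxes as well. This is the step that is special to dimension three.

**Lemma 7** *Let $d=3$ and $f\in\mathcal T_{k,n}$. Then every $k$-adic box $Q$ of level less than $n$ has a direction $a$ with $u_a(Q)=0$.*

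**Proof:** Extend the tree so that all its leaves have depth $n$. Let $Q$ have shape $\ell$ and level $n-r$. The deepest node containing $Q$ is internal; say that it is split in direction $1$. This node has the same first side as $Q$, since otherwise $Q$ would lie in one of its children. Hence any leaf meeting $Q$ has a shape $\mu$ with $\mu_1\ge\ell_1+1$.

Within $Q$, the indicator of such a leaf has components only at frequencies with $\lambda_b\le\max(\mu_b-\ell_b,0)$ for all $b$. If such a frequency is mixed and $\lambda_1=0$, then both $\lambda_2$ and $\lambda_3$ are positive, and so
$$|\lambda|\le(\mu_2-\ell_2)+(\mu_3-\ell_3)=r-(\mu_1-\ell_1)<r.$$
Since $f|_Q$ is a linear combination of these indicators, $u_1(Q)=0$. ∎

The following robust converse shows that $T_0$ and $P$ account for every obstruction.

**Lemma 8** *Let $d=3$ and $\beta=\epsilon\,(\epsilon/(68n))^n$. If $T_0+P\le\beta^3$, then $f$ is $\epsilon$-close to $\mathcal T_{k,n}$.*

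**Proof:** Let $\tau=\epsilon/(2n)$ and $\pi(Q)=(u_1(Q)u_2(Q)u_3(Q))^{1/3}$. We choose the direction at a node $Q$ as follows.

- If $v_a(Q)\ge\tau$ for some $a$, split in direction $a$. By Lemma 4, $u_a(Q)\le w_a(Q)\le32U(Q)/\tau$.
- Otherwise, split in a direction $a$ that minimizes $u_a(Q)$. Then $u_a(Q)\le\pi(Q)$, and Equation (1) gives $w_a(Q)\le\pi(Q)+2\tau$.

The nodes of depth $t<n$ are among the boxes in the definition of $P$, so $\mathrm E[\pi(Q_t)]\le P^{1/3}\le\beta$. Equation (2) now yields
$$U_{t+1}\le U_t+\frac{32}{\tau}U_t+\beta,\qquad T_{t+1}\le T_t+\frac{32}{\tau}U_t+\beta+2\tau.$$
Starting from $U_0\le T_0\le\beta$, induction gives $U_t\le(34/\tau)^t\beta$ and $T_t\le(34/\tau)^t\beta+2t\tau$. Thus $T_n\le2\epsilon$, and Equation (3) completes the proof. ∎

> **Testing Algorithm for Three Dimensions**
>
> Input: size $s$, distance $\epsilon$.
>
> 1. Let $n=\max(4,\lceil\sqrt{\log s}\,\rceil)$, let $\beta$ be as in Lemma 8, and let $k$ be the least positive integer with $k^{n-3}\ge192\,n^6s/\beta^3$.
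> 2. Using Lemma 5, estimate $T_0+P$ to within $\beta^3/3$ with probability at least $2/3$.
> 3. ACCEPT if the estimate is at most $2\beta^3/3$, and REJECT otherwise.

Figure 1: The six-point test

**Proof of Theorem 6:** We analyze the algorithm in Figure 1, with $s'=k^n$. Since $\log(1/\beta)=O(n\log n)=o(\log s)$,
$$s'\le2^n\,(192\,n^6s/\beta^3)^{n/(n-3)}=s^{1+o(1)}.$$
Grouping boxes by shape and expanding the products writes $P$ as a sum of $\mathrm{poly}(n)$ averages of the form in Lemma 5, with $j=3$. Step 2 therefore takes $(s')^{5/6}\mathrm{poly}(n)/\beta^6=s^{5/6+o(1)}$ examples.

CASE 1: $f\in\mathrm{DT}^3_s$. Let $g\in\mathcal T_{k,n}$ be the approximation from Lemma 2. For each box $Q$, Lemma 7 provides a direction $a$ in which $u_a(Q)$ vanishes for $g$. Since $u_a(Q)$ is the squared norm of an orthogonal projection, its value for $f$ is at most the mean of $(f-g)^2$ over $Q$. The other two factors are at most $1$, and there are at most $n^3$ shapes. Hence $P\le n^3\|f-g\|^2$. With Equation (4), this gives
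$$T_0+P\le8n^3\,\mathrm{dist}(f,g)\le8n^3s(2kn)^3k^{-n}\le\beta^3/3,$$
so an accurate estimate leads to acceptance.

CASE 2: $f$ is $\epsilon$-far from $\mathrm{DT}^3_{s'}$. By Lemma 8, $T_0+P>\beta^3$, so an accurate estimate leads to rejection. ∎

## 5 Lower Bounds

We now show that six points are necessary in three dimensions, and that no fixed number suffices in four. In both theorems the slack $K\ge1$ may depend on $s$.

**Theorem 9** $m_3(s,Ks,2^{-11})=\Omega\big((s/K^3)^{5/6}\big)$.

**Theorem 10** *For any $d\ge4$ and any fixed integer $q\ge4$,*
$$m_d(s,Ks,2^{-13q-10})=\Omega\big((s/K^{5q+2})^{1-1/q}\big).$$

Take $K=s^\delta$, let $\delta$ tend to zero, and then let $q$ grow. Together with Theorems 1 and 6, this answers our question.

**Corollary 11** *The testing exponents are $\omega_1=\omega_2=1/2$, $\omega_3=5/6$, and $\omega_d=1$ for all $d\ge4$.*

Our hard functions consist of many independent blocks. The *concatenation* of $B$ functions is obtained by cutting the cube into $B$ equal blocks along direction $1$ and placing a rescaled copy of one function in each. Two distributions over functions *agree on $j$ points* if they induce the same distribution of labels on any $j$ points.

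**Lemma 12** *Let $q\ge4$, and let $\mathcal F_0$ and $\mathcal F_1$ be finitely supported distributions that agree on $q-1$ points. Let $f_b$ be the concatenation of $B$ independent draws from $\mathcal F_b$. Suppose that $f_0\in\mathrm{DT}^d_s$ with probability at least $0.9$, and that $f_1$ is $\epsilon$-far from $\mathrm{DT}^d_{s'}$ with probability at least $0.9$. Then $m_d(s,s',\epsilon)>B^{1-1/q}$.*

**Proof:** A test accepts $f_0$ with probability at least $0.6$, and $f_1$ with probability at most $0.4$. Given the sample points, the labels have the same distribution in the two cases unless some block receives $q$ points. For $m\le B^{1-1/q}$, this happens with probability at most $B\binom mqB^{-q}\le1/q!<0.2$. ∎

The next lemma reduces both theorems to finite problems. A *gadget* is a function $\phi:(\{0,1\}^L)^d\to\{0,1\}$. Its *depth* is the least depth of a tree that computes it while reading the bits of each of the $d$ strings in order. We spread the bits over widely separated scales, so that one extra unit of depth costs a large factor in size, even for approximating trees with arbitrary thresholds.

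**Lemma 13** *Let $q\ge4$, and let $\mathcal A$ and $\mathcal B$ be distributions over gadgets that agree on $q-1$ points. Suppose that a draw from $\mathcal A$ always has depth at most $D$, while a draw from $\mathcal B$ has depth greater than $D$ with probability $2p>0$. Then for $\epsilon=p\,2^{-dL-2}$,*
$$m_d(s,Ks,\epsilon)=\Omega\big((s/K^D)^{1-1/q}\big),$$
*where the implied constant is independent of $s$ and $K$.*

**Proof:** Let $k=2^\kappa$ with $\kappa\ge2$. Call the binary digits in positions $\kappa,2\kappa,\dots,L\kappa$ *special*, and let $\xi(x)$ consist of the $d$ strings of special digits of $x$. We turn a gadget $\phi$ into the function $(-1)^{\phi(\xi(x))+b(x)}$, where $b(x)$ is the first binary digit of $x_1$. Let $f_0$ and $f_1$ be concatenations of $B$ such functions, with gadgets drawn independently from $\mathcal A$ and $\mathcal B$, respectively.

The $i$th special digit is determined by the $i$th base-$k$ digit. So a gadget of depth at most $D$ becomes a tree with at most $2k^D$ leaves, and $f_0$ has size at most $2Bk^D$.

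Call a block of $f_1$ *hard* if its gadget has depth greater than $D$. For large $B$, at least $pB$ blocks are hard with probability at least $0.9$. Assume this, and let $g$ be a tree with $s'$ leaves and $\mathrm{dist}(f_1,g)\le\epsilon$. We bound $s'$ by showing that many points are near a corner of their leaf.

For $\ell\in\{0,\dots,L\}^d$, put $h_1=2k^{-\ell_1}/B$, and put $h_a=2k^{-\ell_a}$ for $a>1$. Say that $x$ is *$\ell$-cornered* if, for every $a$, the coordinate $x_a$ is within $h_a$ of an endpoint of the $a$th side of its leaf in $g$. Such points occupy volume at most $4^dk^{-|\ell|}/B$ in each leaf. Let $Y$ be the set of points that are $\ell$-cornered for some $\ell$ with $|\ell|>D$. Then
$$\mathrm{vol}(Y)\le s'(4L+4)^dk^{-D-1}/B.\tag{5}$$

Choose a uniform point, and take digits relative to its block. Let $C$ consist of the $2^{dL}$ points obtained by flipping any set of its special digits. Let $C'$ be obtained from $C$ by flipping the first digit of the first coordinate. Each fixed pattern of flips preserves the uniform distribution. Hence, with probability at least $p-2^{dL+1}\epsilon=p/2$, the block is hard and $g=f_1$ on $C\cup C'$. We claim that in this event $C$ meets $Y$.

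The set $C$ is a product set, and each factor is ordered lexicographically by its special digits. On $C$, therefore, $g$ induces a tree of threshold questions about the strings, read as binary fractions, and this tree computes $\phi$ or its complement. Apply the first part of Lemma 2, in base $2$, to the induced tree. Since $\phi$ has depth greater than $D$, there is a point $x\in C$ on which the resulting tree reads prefixes of lengths $\ell_1,\dots,\ell_d$ with $|\ell|>D$.

If $\ell_a\ge1$, the prefix of length $\ell_a-1$ does not confine coordinate $a$ to the side of the leaf of $g$ at $x$. So we can leave this leaf by changing only special digits of $x_a$ numbered $\ell_a$ or higher, which moves $x_a$ by at most $h_a$. If $\ell_a=0$ and $a>1$, the condition on $x_a$ holds trivially. If $\ell_1=0$, it holds because the partner of $x$ in $C'$ is at distance $1/(2B)$ in direction $1$ and has the opposite label. Thus $x$ is $\ell$-cornered, proving the claim.

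It follows that $p/2\le2^{dL}\mathrm{vol}(Y)$. By Equation (5), $s'\ge cBk^{D+1}$, where $c=p\,2^{-dL-1}(4L+4)^{-d}$.

Now let $k$ be the least power of $2$ that is at least $8K/c$, and let $B=\lfloor s/(2k^D)\rfloor$. We may assume that $B$ exceeds a large constant, since otherwise the asserted bound is trivial. Then $f_0\in\mathrm{DT}^d_s$, while $cBk^{D+1}\ge csk/4>Ks$. Lemma 12 applies, with $B=\Omega(s/K^D)$. ∎

**Proof of Theorem 9:** Let $L=2$, and call the three strings $x,y,z$. For $\sigma,b\in\{0,1\}^3$, define
$$\phi_{\sigma,b}=\begin{cases}b_1\oplus\sigma_1y_2&\text{if }y_1=0,\ z_1=1,\\ b_2\oplus\sigma_2z_2&\text{if }z_1=0,\ x_1=1,\\ b_3\oplus\sigma_3x_2&\text{if }x_1=0,\ y_1=1,\\ 0&\text{if }x_1=y_1=z_1.\end{cases}$$
The first three regions are the bundles of rods. The family is symmetric under cyclic shifts of the strings.

If some $\sigma_i$ is $0$, then the depth is at most $3$. By symmetry let $\sigma_1=0$, and read $x_1$. If $x_1=0$, read $y_1$, followed by $x_2$ if $y_1=1$ and by $z_1$ otherwise. If $x_1=1$, read $z_1$, followed by $z_2$ if $z_1=0$ and by $y_1$ otherwise.

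If $\sigma=(1,1,1)$, then the depth is at least $4$. By symmetry suppose that a tree reads $x_1$ first. Consider an input with $(x_1,y_1,z_1)=(0,0,1)$ and $y_2\ne b_1$. Flipping either $z_1$ or $y_2$ changes the value from $1$ to $0$. So on this input the tree also reads $z_1$, $y_1$ and $y_2$.

Choose $b$ uniformly. Let $\sigma$ be uniform among the vectors of even weight for $\mathcal A$, and among those of odd weight for $\mathcal B$. Given any five inputs, some bundle $i$ contains at most one of them. The bit $b_i$ makes the label of that input uniform and independent of the other labels. The remaining two entries of $\sigma$ are uniform under both distributions. Hence $\mathcal A$ and $\mathcal B$ agree on five points. Apply Lemma 13 with $q=6$, $D=3$ and $p=1/8$. ∎

In the four-dimensional gadget, a tree must use two of the coordinates to decide which of the other two it can safely cut. There are $q$ ways to divide its budget for this decision, and each is blocked by a separate part of the gadget.

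**Proof of Theorem 10:** By monotonicity we may take $d=4$. Let $G=2q+1$, $L=3q+2$ and $D=5q+2$, so that
$$D=q+2G=2q+L=G+L-1.$$
Call the strings $x,y,z,w$. Let $\bar x$ and $\bar y$ be the first $q$ bits of $x$ and $y$, and let $e_i\in\{0,1\}^q$ be the $i$th unit vector. For $S\subseteq[q]$, define
$$\phi_S=\begin{cases}z_{G+1}&\text{if }z_G=w_G=1,\\ z_L&\text{if }z_G=0\text{ and }(\bar x,\bar y)=(0,0),\\ w_L&\text{if }w_G=0\text{ and }(\bar x,\bar y)=(e_i,e_{q+1-i})\text{ for some }i\in S,\\ 0&\text{otherwise.}\end{cases}$$
The conditions are mutually exclusive.

CASE 1: $S\ne[q]$. We show that the depth is at most $D$. Pick $i\notin S$, and read $i-1$ bits of $x$ and $q-i$ bits of $y$.

Suppose that these $q-1$ bits are all zero. This excludes $(e_j,e_{q+1-j})$ for every $j\ne i$, and hence the third line. Read $z$ up to $z_G$. If $z_G=1$, the value depends only on $w_G$ and $z_{G+1}$, for a total depth of $(q-1)+G+(G+1)=D$. If $z_G=0$, it depends only on $\bar x$, $\bar y$ and $z_L$, for a total of $2q+L=D$.

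Otherwise the second line is excluded, and we read $w$ up to $w_G$. If $w_G=1$, the value depends only on $z_G$ and $z_{G+1}$. If $w_G=0$, it depends only on $\bar x$, $\bar y$ and $w_L$. The totals are again $D$.

CASE 2: $S=[q]$. We show that the depth exceeds $D$. Answer $0$ to every question until the tree first asks for $z_G$ or $w_G$. This must happen, since until then the first line allows both values. Suppose that $i$ bits of $x$ and $j$ bits of $y$ have been read. We complete the input as follows, setting all unmentioned bits to zero.

- If $i+j\ge q$, set $z_G=w_G=z_{G+1}=1$. Flipping $w_G$ or $z_{G+1}$ changes the value, so the tree reads at least $q+2G+1=D+1$ bits.
- If $i+j<q$ and the tree asks for $z_G$, set $(\bar x,\bar y)=(e_{i+1},e_{q-i})$, which is consistent with the earlier answers. The value is $w_L$, so the tree reads at least $G+L=D+1$ bits.
- If $i+j<q$ and the tree asks for $w_G$, leave all bits zero. The value is $z_L$, so again the tree reads at least $G+L$ bits.

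Let $S$ be uniform subject to $|S|\not\equiv q\pmod2$ for $\mathcal A$, and subject to $|S|\equiv q\pmod2$ for $\mathcal B$. The value of $\phi_S$ at a fixed input depends on at most one of the $q$ membership bits of $S$. Any $q-1$ of these bits are uniform under both distributions, so the distributions agree on $q-1$ points. Apply Lemma 13 with $p=2^{-q}$, which gives $\epsilon=2^{-q-4L-2}=2^{-13q-10}$. ∎

## 6 Testing without Slack

In one dimension the slack in size can be removed while keeping the sample size at $O(\sqrt s)$ [BBBY12]. In the plane, Theorem 1 achieves $\tilde O(\sqrt s)$ with polylogarithmic slack. Removing that slack eliminates the entire polynomial advantage over learning.

**Theorem 14** *For any $d\ge2$, we have $m_d(s,1.01s,10^{-5})\ge s^{1-o(1)}$.*

We use pinwheels with four striped arms. If every arm contains stripes, a tree must cut across one arm and pay for its stripes twice. If an arm is empty, this is unnecessary. The next lemma lets us hide how often an arm is empty. The hiding makes the stripes sparse, so we fill the unused space with smaller pinwheels in order to keep the distance constant.

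**Lemma 15** *For every $q\ge1$ there are random variables $X_0,X_1$ with values in $\{0,\dots,4^q\}$ that have the same first $q$ moments, have mean at most $5$, and satisfy $\Pr[X_0=0]\ge1/5$ and $\Pr[X_1=0]=0$.*

**Proof:** By Lagrange interpolation, every polynomial $F$ of degree at most $q$ satisfies $F(0)=\sum_{i=0}^qc_iF(4^i)$, where $c_i=\prod_{j\ne i}4^j/(4^j-4^i)$. In particular $\sum_ic_i=1$. Since $\prod_{l\ge1}(1-4^{-l})\ge2/3$,
$$\sum_i|c_i|4^i\le\frac32\sum_{i\ge0}\prod_{l=1}^i\frac4{4^l-1}\le5.$$
Let $Z\in[1,5]$ be the sum of the positive $c_i$. Let $X_1=4^i$ with probability $c_i/Z$ for each positive $c_i$. Let $X_0=0$ with probability $1/Z$, and $X_0=4^i$ with probability $|c_i|/Z$ for each negative $c_i$. The interpolation identity says that $\mathrm E[F(X_0)]=\mathrm E[F(X_1)]$. ∎

Fix $q\ge3$, let $X$ be either of these variables, and let $\bar X$ be their common mean. Set
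$$n=4^q,\qquad k=14n,\qquad\nu=\frac{10}{196n},\qquad\varrho=1-\nu(\bar X+3).$$
Choose $N$ with $\varrho^N\le1/2$, and put $H=100k^{2N}$ and $h_t=Hk^{-2t}$. We define a random function on the unit square in stages $t=0,\dots,N-1$. The unit square itself is the only square of stage $0$. All regions below are taken to be closed on the left and bottom, and open on the right and top.

Give a square of stage $t$ coordinates ranging from $-7$ to $7$, and divide it into $k^2$ cells of side $1/n$. Its first *arm* is $[-7,3)\times[-4,-3)$. The other three arms are the successive counterclockwise rotations of the first by $90^\circ$, and the four are disjoint. Each arm consists of $n$ lengthwise rows of cells, called *lanes*. A lane covers a fraction $\nu$ of the square.

Draw a fresh copy of $X$, and *occupy* a uniformly chosen set of $X$ lanes in the first arm. Also occupy one fixed lane in each other arm. Each cell outside the occupied lanes becomes a square of stage $t+1$, or is labeled $+1$ if $t=N-1$.

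An occupied lane is divided lengthwise into $h_t$ equal *strips*. A strip consists of ten *pieces* of unit length, numbered from the outer end of the arm. Pieces 1 and 10 are labeled $+1$, and pieces 2 and 9 are labeled $-1$, so the lane has two constant *caps* at each end. Pieces 3 through 8 are labeled with the *sign* of the strip, which alternates from one strip to the next.

Let $f$ be the concatenation of $B$ independent functions of this kind. Every piece, at every stage, has area $\alpha=\nu/(10BH)$. Summing over all squares, each with its own stage $t$ and value $X$, define
$$\mathrm{cost}(f)=\sum h_t\,\big(X+3+\mathbf 1[X\ge1]\big).$$

**Lemma 16** *The function $f$ is computed by a tree with at most $\mathrm{cost}(f)+Bk^{2N}$ leaves. Any tree $g$ with $\mathrm{dist}(f,g)\le\epsilon$ has at least $\mathrm{cost}(f)-4Bk^{2N}-6\epsilon/\alpha$ leaves.*

**Proof:** For the upper bound, separate the blocks and treat each square as follows. If $X=0$, cut along $x=-3$. Then cut the left part along $y=-3$, the right part along $y=3$, and the lower right part along $x=3$. These cuts cross only the first arm, which has no occupied lane. Each resulting box contains just one arm or one part of an arm. If $X\ge1$, use the same cuts rotated by $90^\circ$. They cross only the second arm, and so divide exactly $h_t$ strips in two.

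Now cut each box into occupied lanes, or parts of them, and single cells. Cut the lanes into caps and signed portions of strips, and recurse on the cells. The signed portions account for $\mathrm{cost}(f)$ leaves. Every other leaf contains a cell of the finest grid, which has $Bk^{2N}$ cells.

For the lower bound, consider a strip that is neither first nor last in its lane. A *probe* of this strip consists of ten points. Six lie on a common lengthwise line, in the interiors of pieces 1, 2, 3, 8, 9 and 10. Those in pieces 3 and 8 are its *main points*. The other four are the translates of the main points into the two adjacent strips. Call the strip *sound* if $g$ agrees with $f$ on some probe, and fix one such probe.

In a random probe each point is uniform in its piece. So if the strip is not sound, $g$ errs on area at least $\alpha$ within the ten pieces involved. A piece is involved for at most three strips, and there are at most $Bk^{2N}$ occupied lanes. Counting also the first and last strips of each lane, at most $3\epsilon/\alpha+2Bk^{2N}$ strips are not sound.

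The leaf containing a main point of a sound strip has the sign of that strip. It excludes a cap point at each end, as well as both translates of the main point. It is therefore contained in the strip and its two neighbors. Since adjacent strips have opposite signs, main points of different sound strips lie in different leaves.

Finally, take a square with $X\ge1$, and consider the deepest node of $g$ containing its central region $R=(-4,4)^2$. Pieces 4 through 7 of the horizontal arms span the $x$-ranges $[-4,0]$ and $[0,4]$, and likewise for the vertical arms and $y$. If the node is internal, its cut passes through $R$, and hence across these pieces in some arm. Choose an occupied lane of that arm. In each of its sound strips, the segment between the main points contains points of $R$ on both sides of the cut, so the main points lie in different leaves.

If the node is a leaf, the same conclusion holds for any occupied lane of the square. Indeed, a leaf containing both main points would meet $R$ and hence contain $R$, although it is confined to a lane.

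Thus every sound strip yields a leaf, and in one lane of each square with $X\ge1$ it yields two. The number of leaves is at least $\mathrm{cost}(f)$ minus twice the number of strips that are not sound. ∎

**Proof of Theorem 14:** By monotonicity we may take $d=2$. Let $f_b$ be the function constructed from $X_b$. We may draw the occupied lanes in advance, independently for every potential square. The labels of $q$ given points depend on the status of at most $q$ lanes in each square. The probability that $j\le q$ specified lanes of a first arm are all occupied is $\mathrm E\big[\binom Xj\big]/\binom nj$, which is the same for $X_0$ and $X_1$. By inclusion–exclusion, the two distributions on a block agree on $q$ points.

A block has $(k^2\varrho)^t$ squares of stage $t$ in expectation. Consequently,
$$\mathrm E[\mathrm{cost}(f_b)]=M\big(\bar X+3+\Pr[X_b\ge1]\big),\qquad\text{where}\quad M=BH\sum_{t<N}\varrho^t\ge\frac{BH}{16\nu}.$$
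For $\epsilon=10^{-5}$ we have $6\epsilon/\alpha\le960\epsilon M<M/100$. Also $Bk^{2N}\le M/100$.

The cost is a sum of $B$ independent, identically distributed bounded variables. For large $B$ it is therefore within $M/100$ of its mean with probability at least $0.9$. In that event Lemma 16 shows that $f_0$ has size at most $M(\bar X+3.82)$, and that any tree within distance $\epsilon$ of $f_1$ has size at least $M(\bar X+3.94)$. Since $\bar X\le5$, the ratio of these bounds exceeds $1.013$.

For large $s$, take the largest $B$ with $M(\bar X+3.82)\le s$. Then $B=\Omega(s)$, with a constant depending on $q$, and $M(\bar X+3.94)>1.01s$. Lemma 12 gives
$$m_2(s,1.01s,10^{-5})=\Omega\big(s^{1-1/(q+1)}\big).$$
This holds for every $q\ge3$ with the same distance and the same slack, which proves the theorem. ∎

## A Proof of Lemma 5

Let $c_Q(\mu)=\sum_{\lambda\le\mu}W_Q(\lambda)$. This is the squared norm of the projection of $f|_Q$ onto the functions that are constant on the sub-boxes of shape $\ell+\mu$. Hence $c_Q(\mu)=\mathrm E[f(x)f(x')]$, where $x$ and $x'$ are independent uniform points of a uniformly chosen such sub-box. By inclusion–exclusion, $W_Q(\lambda)$ is a signed sum of at most $2^d$ terms $c_Q(\mu)$ with $\mu\le\lambda$. Since standard deviation is subadditive, it suffices to estimate
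$$\mathrm E_Q\big[c_Q(\mu^1)\cdots c_Q(\mu^j)\big],\qquad\text{where }|\ell|+|\mu^i|\le n.\tag{6}$$

Put $q=2j$ and $S=k^n$. Choose $Q$ uniformly. For each $i$, independently choose a sub-box of $Q$ of shape $\ell+\mu^i$ and two uniform points in it. Let $\rho$ be the joint density of these $q$ points. Then the quantity in Equation (6) is the integral of
$$\Psi(x^1,\dots,x^q)=\rho(x^1,\dots,x^q)\,f(x^1)\cdots f(x^q).$$

Each point on its own is uniform in the cube. Given any set of the other points, its distribution is a mixture of uniform distributions on boxes of volume at least $1/S$. The marginal density $\rho_A$ on a nonempty set $A$ of positions is therefore at most $S^{|A|-1}$.

Draw $q$ independent samples of size $m$, and let $Z$ be the average of $\Psi$ over the $m^q$ tuples that take one point from each sample. This estimator is unbiased, and we bound its variance in the usual way for U-statistics [Hoe48]. Tuples with no common sample point give independent terms. Two tuples that share exactly the positions in $A$ give terms with covariance at most $\int\rho_A^2\le S^{|A|-1}$, and such pairs form at most a fraction $m^{-|A|}$ of all pairs. If $m\ge RS^{1-1/q}$ with $R\ge1$, then
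$$\mathrm{Var}[Z]\le\sum_{A\ne\emptyset}\frac{S^{|A|-1}}{m^{|A|}}\le\sum_{A\ne\emptyset}\frac{S^{|A|/q-1}}{R}\le\frac{2^q}{R}.$$
Taking $R$ to be a sufficiently large constant times $1/\eta^2$ completes the proof. ∎
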